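# How Many Neighbors Must Be Left Out? Signed Cross-Fitting and Heterogeneous Treatment Effects in Weakly Dependent Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many periods are needed to make $k$ folds of a $\beta$-mixing series act as independent samples. Let $\mathsf q(L)$ be the gap that reduces dependence to $e^{-L}$. Berbee's coupling uses $k-1$ such gaps, and this is essentially optimal for sample splitting. We show that if splits may be combined with signs, the required length is $\sum_{j<k}\mathsf q(L/j)$, up to absolute constants and an additive correction to $L$. No statistic can do with less. Under geometric mixing, the cost therefore falls from $k$ gaps to order $\log k$ gaps. The construction nests neighbors-left-out cross-fitting inside a Newton iteration. We apply it to dynamic panels in which every unit has its own treatment effect and no sparsity is imposed. Root-$NT$ Gaussian inference on average effects is possible once $T\ge C\log N\log\log N$. If $T=o(\log N\log\log N)$, no estimator converges at a polynomial rate in $N$.

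**Keywords:** Cross-fitting, Neighbors-Left-Out, Berbee Coupling, Heterogeneous Treatment Effects, Dynamic Panel Data, Minimax Bias.

## 1. Introduction

Cross-fitting is a standard way to remove bias from semiparametric estimators (see, e.g., Chernozhukov et al., 2018). With serially dependent data it has a cost, because folds act as independent samples only if the periods between them are left out. Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, formalize this as neighbors-left-out (NLO) cross-fitting and bound its error by coupling. In a panel this error must be very small, since it is a bias and does not average out over the $N$ units.

This paper asks how much has to be left out. SGCT need only a fold and its training set to be nearly independent. Higher-order corrections need $k$ mutually independent folds (Robins et al., 2008; Newey and Robins, 2018). The lemma of Berbee (1979), which SGCT extend to Polish spaces, supplies them at the price of $k-1$ full-length gaps. We show that most of this price can be avoided, and we find the part that cannot.

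To explain the idea, suppose we want to estimate $1/Q$, where $Q$ is the mean of a series. Compute two preliminary estimates $\Omega_L,\Omega_R$ and a sample mean $\widehat Q$ on three separated segments, and form
$$\Omega_L+\Omega_R-\Omega_L\widehat Q\,\Omega_R .$$
This step squares the preliminary bias, whatever its source. In particular, it squares the bias caused by gaps that were too short *inside* the preliminary estimates. To reach accuracy $e^{-L}$, the outer gaps must deliver $e^{-L}$, the next ones only $e^{-L/2}$, and so on. Under geometric mixing, each level of the recursion costs the same number of periods.

We make three contributions. First, we turn this recursion into a signed version of Berbee's lemma. With $T$ periods and mixing rate $e^{-\kappa q}$, the exponent of its error is of order $\kappa T/\log k$, compared with $\kappa T/k$ for any sample splitting. Second, we prove a converse that covers every mixing rate and every statistic. Third, we determine how long a panel must be when treatment effects are heterogeneous without restriction. SGCT impose sparsity and assume $T/\log N\to\infty$. Without sparsity, that condition falls short by a factor of $\log\log N$.

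The panel results add to the literature on averages of unit-specific coefficients (Pesaran and Smith, 1995). With feedback and fixed $T$, such averages are generally not identified (Chamberlain, 2022; Lee, 2025). Corrections for general weakly dependent data remove a fixed number of terms in $1/T$, so they need $T$ to grow as a power of $N$ (Hahn and Kuersteiner, 2011; Fernández-Val and Lee, 2013; Dhaene and Jochmans, 2015; Okui and Yanagi, 2019). Exponentially small errors are known under more structure, such as Markov regressors (Chernozhukov et al., 2013) or a parametric outcome model (Beyhum et al., 2026). We find that under geometric mixing the sharp order is $\exp(-\Theta(T/\log T))$.

Several ingredients are borrowed. The iteration is that of Schulz (1933), and one step of it is the debiased precision matrix of Janková and van de Geer (2015). Merlevède, Peligrad and Rio (2009) use Cantor-like blocks to prove concentration inequalities. Our least favorable processes generalize the measure of Shearer (1985), and we prove their existence by the induction behind the Lovász local lemma (see Scott and Sokal, 2005). Lower bounds from matched mixtures follow Lepski, Nemirovski and Spokoiny (1999).

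**Structure of the paper.** Section 2 sets up the two problems, and Section 3 defines the methods. Section 4 states the results, and Section 5 discusses what remains open. Appendix A develops tools, and Appendices B and C contain the proofs.

## 2. The Set Up

**Dependence.** For a signed measure, $\|\cdot\|$ denotes its total mass in absolute value. Let $\gamma(X,Y)=\frac12\|P_{X,Y}-P_X\otimes P_Y\|$. A *rate* is a nonincreasing function $\bar\gamma:\mathbb N\to[0,1]$ that tends to zero. A sequence $(W_t)$ in a Polish space *mixes at rate* $\bar\gamma$ if
$$\gamma\big((W_t)_{t\le s},(W_t)_{t\ge s+q}\big)\le\bar\gamma(q)\quad\text{for all } s \text{ and all } q\ge1 .$$
Let $\mathcal S(\bar\gamma)$ be the class of such sequences in which all $W_t$ have a common law, denoted $\pi$. For $L>0$ and $k\ge 2$, define
$$\mathsf q(L)=\min\{q\ge1:\bar\gamma(q)\le e^{-L}\},\qquad \mathsf T_k(L)=\sum_{j=1}^{k-1}\mathsf q(L/j).$$

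**Designs.** A *design of order $k$ on $T$ periods* assigns a real weight $w(\mathbf t)$ to each tuple $1\le t_1<\dots<t_k\le T$. Its *error* is
$$\sup_{\mathcal S(\bar\gamma)}\Big\|\sum_{\mathbf t}w(\mathbf t)\,P_{W_{t_1},\dots,W_{t_k}}-\pi^{\otimes k}\Big\| .$$
For any $|f|\le1$, the error bounds the bias of $\sum_{\mathbf t}w(\mathbf t)f(W_{t_1},\dots,W_{t_k})$ as an estimator of the mean of $f$ under independent sampling.

A design is a *splitting* if its weights are nonnegative and sum to one. Berbee's bound says that a single tuple with spacing $q$ has error at most $2(k-1)\bar\gamma(q)$.

*Remark 2.1 (Folds).* For a stationary series, folds of $b$ consecutive periods are covered by treating $(W_t,\dots,W_{t+b-1})$ as one observation. This adds $b-1$ to $\mathsf q$. The function $f$ can then be any bounded output of a $k$-stage learning procedure.

**Panel model.** For $i=1,\dots,N$ and $t=1,\dots,T$, let
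$$Y_{it}=Z_{it}'\theta_i+U_{it},\qquad \mathrm E[Z_{it}U_{it}]=0 .$$
The vector $Z_{it}\in\mathbb R^p$ may contain a constant, a treatment $P_{it}$, its interactions, and lags. The coefficients $\theta_i$ are fixed and need not be sparse or related across units. The moment condition is implied by sequential exogeneity. The target is
$$\tau=\frac1N\sum_{i=1}^Na_i'\theta_i$$
for known vectors $a_i$. Examples are the average treatment effect and the coefficients in a projection of unit-level effects on unit characteristics.

## 3. Nested Cross-Fitting, Estimation, and Inference

### 3.1. The nested design

We encode the tuple $\mathbf t$ by the monomial $x_{t_1}\cdots x_{t_k}$.

**Definition 3.1 (Nested Design).** Fix gaps $q_2,\dots,q_\ell$ and let $A_1=1+x_1$. Given $A=A_{j-1}$, let $t$ be its last date plus $q_j$. Let $A'$ be the translate of $A$ whose first date is $t+q_j$. Set
$$A_j=A+A'-A(1-x_t)A' .$$
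The nested design of order $k$ consists of the terms of degree $k$ in $A_\ell$.

The polynomial $A_\ell$ involves $2^\ell-1$ dates. Its coefficients lie in $\{-1,0,1\}$, because no monomial appears twice on the right side of
$$A_j-1=Ax_tA'-(A-1)(A'-1).\tag{3.1}$$

### 3.2. Estimation in panels

We apply the same recursion to $Q_i=\mathrm E Z_{it}Z_{it}'$, one unit at a time. Suppose $Q_i\succeq c_0I$. For a symmetric matrix $M$, let $[M]$ be the result of raising every eigenvalue below $c_0/2$ to $c_0/2$. Fix an integer $b$ and put $b_j=b2^j$.

**Algorithm 1 (Nested Inverse).**

1. A level-$0$ segment has $b$ periods. Its output is $[\widehat Q]^{-1}$, where $\widehat Q$ averages $Z_{it}Z_{it}'$ over the segment.
2. A level-$j$ segment consists, in order, of a level-$(j-1)$ segment, a gap, a middle block, a gap, and another level-$(j-1)$ segment. Each gap and the middle block has $b_j$ periods.
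3. Its output is $\Omega_L+\Omega_R-\Omega_L\widehat Q\,\Omega_R$. Here $\Omega_L,\Omega_R$ are the outputs of the two subsegments, and $\widehat Q$ is computed on the middle block.

A level-$j$ segment has $b2^j(1+3j)$ periods. Let $J$ be the largest level that fits in $\lfloor T/6\rfloor$ periods, so that $2^J\asymp T/\log T$.

**Definition 3.2 (Nested NLO Estimator).** Divide the periods into six consecutive folds whose lengths $T_f$ differ by at most one. Let $\mathbb E_f$ denote the average over fold $f$. Within that fold, compute a level-$J$ output $\widehat\Omega_{if}$ and $\widetilde\theta_{if}=[\mathbb E_fZ_{it}Z_{it}']^{-1}\mathbb E_fZ_{it}Y_{it}$. With fold indices taken modulo six, set
$$\widehat\theta_i=\sum_{f=1}^6\frac{T_f}T\Big\{\widetilde\theta_{i,f+2}+\widehat\Omega_{i,f+4}\,\mathbb E_fZ_{it}\big(Y_{it}-Z_{it}'\widetilde\theta_{i,f+2}\big)\Big\},$$
$$\widehat\tau=\frac1N\sum_ia_i'\widehat\theta_i,\qquad \widehat\sigma^2=\frac T{12N}\sum_i\big\{a_i'(\widetilde\theta_{i1}-\widetilde\theta_{i3})\big\}^2 .$$

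The three folds in each term have the same parity, so no two are neighbors.

## 4. Theoretical Results

### 4.1. A signed coupling

**Theorem 4.1 (Signed Berbee Coupling).** *Let $\bar\gamma$ be any rate, $k\ge2$ and $L>0$. If*
$$T>4\,\mathsf T_k(2L+12k),$$
*then some nested design of order $k$ on $T$ periods has error at most $e^{-L}$. It uses fewer than $4k$ dates.*

The weights depend on neither the state space nor the law of the series. The next theorem shows that the length $\mathsf T_k$ is necessary, and that so are negative weights.

**Theorem 4.2 (Converse).** *Let $\bar\gamma$ be any rate, $k\ge2$ and $L>0$.*

*(a) Suppose $T\le\mathsf T_k(L)$. For every function $\phi:\{0,1\}^T\to\mathbb R$, there is a strictly stationary binary sequence in $\mathcal S(\bar\gamma)$ with*
$$\big|\mathrm E\phi(W_1,\dots,W_T)-(\mathrm EW_1)^k\big|\ge(32T)^{-k}e^{-L}.$$
*In particular, every design has at least this error.*

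*(b) Suppose $T\ge k$. Every splitting has error at least $\bar\gamma\big(\lfloor (T-1)/(k-1)\rfloor\big)/(64T^2)$.*

**Corollary 4.1 (Geometric Mixing).** *Let $\bar\gamma(q)=e^{-\kappa q}$ and $\mathsf H_k=\sum_{j<k}1/j$. The infimum $\varepsilon_k(T)$ of the error over all designs satisfies*
$$(32T)^{-k}e^{-\kappa T/\mathsf H_k}\le\varepsilon_k(T)\le e^{(6+\kappa)k}e^{-\kappa T/(8\mathsf H_k)} .$$

This follows from $L\mathsf H_k/\kappa\le\mathsf T_k(L)<L\mathsf H_k/\kappa+k$ and the trivial bound $\varepsilon_k(T)\le 1$.

*Remark 4.1 (Geometric Mixing Is the Critical Case).* For $\bar\gamma(q)=\exp(-q^\alpha)$, we have $\mathsf T_k(L)/\mathsf q(L)\to\sum_{j<k}j^{-1/\alpha}$ as $L\to\infty$. The cost in full-length gaps is therefore bounded in $k$ when $\alpha<1$. It is of order $\log k$ when $\alpha=1$, and of order $k^{1-1/\alpha}$ when $\alpha>1$.

### 4.2. Gaussian inference without sparsity

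Theorem 4.1 controls bias only, and signed weights could inflate the variance. For the panel estimator they do not.

**Assumption 4.1 (Sampling and Identification).** Units are independent. Each sequence $(Y_{it},Z_{it})_t$ is strictly stationary and mixes at rate $\min(1,C_\kappa e^{-\kappa q})$. Moreover, $Q_i\succeq c_0I$, and $|Y_{it}|$, $\|Z_{it}\|$ and $\|a_i\|$ are at most $\bar B$. The positive constants $p,\kappa,C_\kappa,c_0,\bar B$ are fixed.

Let $\psi_{it}=a_i'Q_i^{-1}Z_{it}U_{it}$, $\sigma_i^2=\sum_{h\in\mathbb Z}\mathrm{Cov}(\psi_{i0},\psi_{ih})$ and $\sigma^2=N^{-1}\sum_i\sigma_i^2$.

**Theorem 4.3 (Inference with Nested NLO).** *Suppose Assumption 4.1 holds and $b$ is a sufficiently large constant. There are constants $c,C,C_*>0$ such that, for all $N$ and all $T\ge6b$,*
$$\Big\|\widehat\tau-\tau-\frac1{NT}\sum_{i,t}\psi_{it}\Big\|_{L^2}\le C\Big(e^{-cT/\log T}+\frac{\sqrt{\log T}}{\sqrt N\,T}\Big).$$
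*If $N\to\infty$, $T\ge C_*\log N\log\log N$ and $\liminf\sigma^2>0$, then*
$$\sqrt{NT}\,(\widehat\tau-\tau)/\widehat\sigma\Rightarrow\mathcal N(0,1).$$

The influence function is that of unit-by-unit least squares on all $T$ periods. Thus neither the gaps nor the signs cost any first-order precision.

### 4.3. Necessity of the panel length

Let $\mathcal P_0$ be the class of panels with independent units such that:

- $Y_{it}=\beta_iP_{it}+U_{it}$, with $\beta_i\in\{-1,1\}$;
- $(P_{it})_t$ takes values in $\{0,1\}$, is strictly stationary, mixes at rate $e^{-\kappa q}$, and has $\frac14\le\mathrm EP_{it}\le\frac12$;
- the $U_{it}$ are i.i.d. fair signs, independent of all treatments.

Let $Z_{it}=(1,P_{it})'$ and $\tau=N^{-1}\sum_i\beta_i$. These panels satisfy Assumption 4.1 with $\bar B=2$, $C_\kappa=1$ and $c_0=1/8$. Their treatments are even strictly exogenous.

**Theorem 4.4 (Lower Bound for Panels).** *There are $C$ and $T_0$, depending only on $\kappa$, with the following property. Let $\Delta_T=e^{-CT/\log T}$. If $T\ge T_0$ and $N\ge4\Delta_T^{-2}$, then every estimator $\check\tau$ satisfies*
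$$\sup_{\mathcal P_0}\mathrm P\big(|\check\tau-\tau|\ge\Delta_T\big)\ge\tfrac14 .$$

If $T_0\le T=o(\log N\log\log N)$, then $\Delta_T=N^{-o(1)}$, and no polynomial rate is attainable. For example, $T\asymp\log N\sqrt{\log\log N}$ satisfies the length condition of SGCT but is too short.

*Remark 4.2 (Conditional Overlap).* The proof of Theorem 4.4 uses rare long spells without treatment. Ruling these out does not help under Assumption 4.1 alone. The same bound holds over panels in which $\mathrm E[U_{it}\mid P_{it}]=0$ and the probability of treatment given the past always lies in $[\frac12,\frac58]$. Appendix C gives the proof.

## 5. Extensions

Three questions remain open here. The exponents in Corollary 4.1 differ by a factor of eight, and we do not know the exact constant. Assumption 4.1 requires stationarity and a fixed number of bounded regressors, whereas SGCT allow high-dimensional controls, so it would be useful to combine nested inverses with a sparse common component. Finally, the choice of $b$ depends on the constants in Assumption 4.1, and we have not studied data-driven choices.

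## Appendix A. Tools: Random Sets with Prescribed Inclusion Probabilities

The letters $A,B,C,S$ denote finite subsets of $\mathbb Z$, and $A\cup t$ means $A\cup\{t\}$. The *inclusion function* of a random set $\Xi\subset\mathbb Z$ is $\mu(A)=\mathrm P(A\subset\Xi)$. By inclusion–exclusion, the law of $\Xi\cap I$ for finite $I$ is linear in $(\mu(A))_{A\subset I}$.

**Lemma A.1 (Existence).** *Let $\mu$ be translation invariant with $\mu(\emptyset)=1$, and let $H\ge1$. Suppose that for $t\notin A$,*
$$\mu(A\cup t)=\rho\,\mu(A),$$
*where $\rho\in[0,\eta]$ depends only on $t$ and $A\cap[t-H,t+H]$. If $\eta\le1/(8H)$, then $\mu$ is the inclusion function of a stationary random set. Each date belongs to this set with conditional probability at most $2\eta$, given the status of all other dates.*

*Proof.* For disjoint $A,S$, put $F(A,S)=\sum_{B\subset S}(-1)^{|B|}\mu(A\cup B)$. For $t\notin A\cup S$,
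$$F(A,S)=F(A\cup t,S)+F(A,S\cup t).\tag{A.1}$$
We show by induction on $|S|$ that, for all such $A$ and $t$,
$$F(A,S)\ge0\quad\text{and}\quad F(A\cup t,S)\le2\eta F(A,S).$$

The case $S=\emptyset$ is immediate. For general $S$, add its points to the second argument one at a time. By (A.1) and the induction hypothesis, each addition multiplies $F$ by a factor in $[1-2\eta,1]$, whatever the first argument. Hence $F(A,S)\ge0$. With $S_0=S\setminus[t-H,t+H]$, it also follows that
$$F(A\cup t,S)\le F(A\cup t,S_0)=\rho F(A,S_0)\le\eta(1-2\eta)^{-2H}F(A,S)\le2\eta F(A,S).$$

By (A.1), the numbers $F(A,I\setminus A)$, $A\subset I$, form consistent probability distributions. Kolmogorov's theorem gives the random set. The conditional bound follows from the last display and martingale convergence. ∎

The *$R$-clusters* of a set are its maximal subsets whose consecutive points are at distance at most $R$.

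**Lemma A.2 (Mixing).** *Let $\Xi$ have inclusion function $\mu$, and let $R\ge1$ be an integer. Suppose $\mu(A\cup B)=\mu(A)\mu(B)$ whenever $\min B-\max A>R$. Suppose also that, for all nonempty $A\subset(-\infty,0]$ and $B\subset[q,\infty)$,*
$$\delta(A,B):=\mu(A\cup B)-\mu(A)\mu(B)\quad\text{satisfies}\quad|\delta(A,B)|\le\epsilon\,(8R)^{-|A|-|B|}.$$
*Then $\gamma\big(\Xi\cap(-\infty,0],\,\Xi\cap[q,\infty)\big)\le\epsilon/2$.*

*Proof.* Identify a signed measure $\nu$ on finite sets with the polynomial $\sum_A\nu(A)\prod_{t\in A}y_t$. Its norm is the sum of the absolute coefficients, which is submultiplicative. The law of $\Xi\cap I$ becomes
$$G_I=\sum_{A\subset I}\mu(A)\chi_A,\qquad\chi_A=\prod_{t\in A}(y_t-1),$$
with $\|G_I\|=1$ and $\|\chi_A\|=2^{|A|}$. For $I_-=[-n,0]$ and $I_+=[q,n]$,
$$G_{I_-\cup I_+}-G_{I_-}G_{I_+}=\sum_{A\subset I_-,\,B\subset I_+}\delta(A,B)\chi_{A\cup B}.$$

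A term vanishes unless some $R$-cluster $C$ of $A\cup B$ meets both sides, and this cluster is unique. Summing over the remaining points with $C$ fixed gives
$$G_{I_-\cap(-\infty,\min C-R)}\cdot\delta(C\cap I_-,C\cap I_+)\,\chi_C\cdot G_{I_+\cap(\max C+R,\infty)} .$$
This has norm at most $\epsilon(4R)^{-|C|}$.

There are at most $jR^j$ such clusters of size $j$. Indeed, one is determined by the position and rank of its last nonpositive point and by its $j-1$ spacings. The total norm is therefore at most $\epsilon\sum_jj4^{-j}<\epsilon$. Letting $n\to\infty$ completes the proof. ∎

**Lemma A.3 (A Finitely Dependent Net).** *Let $m\ge1$ be an integer and $r=6m^2$. There is a stationary random set $\Xi^*$ such that:*

1. *its points are more than $m$ apart;*
2. *it meets every window of $r$ consecutive dates;*
3. *$\Xi^*\cap(-\infty,0]$ and $\Xi^*\cap[r,\infty)$ are independent.*

*Proof.* Holroyd and Liggett (2016) construct a stationary four-valued sequence $(X_t)$ in which adjacent values always differ and $(X_t)_{t\le0}$ is independent of $(X_t)_{t\ge2}$. For each $j\le m$, lay an independent copy along each residue class modulo $j$. This gives every date a label of $2m$ bits. The labels are stationary and independent across gaps longer than $m$. Distinct dates within distance $m$ have different labels.

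We now use the deletion rule of Awerbuch et al. (1989). Start with all dates. In round $l=1,\dots,2m$, delete each survivor whose $l$th bit is $1$ and which lies within distance $m$ of a survivor whose $l$th bit is $0$.

Two dates within distance $m$ differ in some bit, so they cannot both survive. Each round increases the distance from any date to the surviving set by at most $m$, so the final distance is at most $2m^2$. Finally, the status of a date depends only on labels within distance $2m^2$, and $r>4m^2+m$. ∎

## Appendix B. Proofs for Section 4.1

### Proof of Theorem 4.1

**Step 1 (Parameters and length).** Choose $\ell$ with $2k\le2^\ell<4k$. Put
$$\lambda=2^{1-\ell}L+3,\qquad z=e^{-\lambda}<\tfrac1{16},\qquad q_j=\mathsf q(2^j\lambda).$$
Then $\bar\gamma(q_j)\le z^{2^j}$ and $2^\ell\lambda\le L':=2L+12k$.

The design contains $2\cdot2^{\ell-j}$ gaps of length $q_j$. Since $\mathsf q$ is nondecreasing and $2^{\ell-2}\le k-1$, the distance from its first to its last date is at most
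$$2\sum_{i=0}^{\ell-2}2^i\,\mathsf q(L'/2^i)\le4\sum_{i=0}^{\ell-2}\ \sum_{2^{i-1}<j\le2^i}\mathsf q(L'/j)\le4\,\mathsf T_k(L')<T .$$

**Step 2 (An algebra of measures).** Consider sequences $a=(a_0,a_1,\dots)$, where $a_0\in\mathbb R$ and $a_n$ is a signed measure on $n$-tuples. Define
$$(aa')_n=\sum_{i=0}^na_i\otimes a'_{n-i},\qquad\|a\|_z=\sum_nz^n\|a_n\| .$$
This norm is submultiplicative. The element $G=\sum_{n\ge0}\pi^{\otimes n}$ is the inverse of $1-\pi$. Hence, for all $a,a'$,
$$G-\{a+a'-a(1-\pi)a'\}=(G-a)(1-\pi)(G-a').\tag{B.1}$$

Let $\mathcal E$ be the linear map that sends $x_{t_1}\cdots x_{t_n}$ to the law of $(W_{t_1},\dots,W_{t_n})$. For a polynomial $A$, let $|A|_z$ be the sum of its absolute coefficients, each weighted by $z^{\text{degree}}$. Then $\|\mathcal EA\|_z\le|A|_z$. If all dates of $A$ precede all dates of $A'$ by at least $q$, the mixing condition gives, monomial by monomial,
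$$\|\mathcal E(AA')-\mathcal E(A)\mathcal E(A')\|_z\le2\bar\gamma(q)|A|_z|A'|_z .\tag{B.2}$$

**Step 3 (Recursion).** By (3.1) and induction, $|A_j-1|_z\le z(1+2z)^2+4z^2\le2z$. Thus $|A_j|_z\le9/8$.

Let $e_j$ be the supremum of $\|G-\mathcal EA\|_z$ over translates $A$ of $A_j$. Apply (B.2) at both gaps in $A(1-x_t)A'$, and then apply (B.1). This gives
$$e_j\le(1+z)e_{j-1}^2+4(9/8)^2(1+z)\bar\gamma(q_j)\le\tfrac{17}{16}e_{j-1}^2+6z^{2^j},\qquad j\ge2 .$$
Since $e_1=z^2/(1-z)$ and $\frac{17}{64}+\frac6{81}<\frac12$, induction yields $e_j\le\frac12(3z)^{2^j}$.

The component of degree $k$ of $G-\mathcal EA_\ell$ therefore has norm at most
$$z^{-k}(3z)^{2^\ell}\le(9z)^{2^{\ell-1}}\le e^{-L}.\qquad∎$$

### Proof of Theorem 4.2

For part (a), we construct a mixing random set that never has $k$ points in $T$ consecutive periods.

**Step 1 (Spacing rule).** Let $\lambda=L/k$. Define $g(1)=0$ and
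$$g(j)=\mathsf q(j\lambda)+\min_{1\le a<j}\{g(a)+g(j-a)\}.$$
Unfolding this recursion gives a binary tree with $k$ leaves. The value $g(k)$ is the sum of $\mathsf q(\lambda n_v)$ over its $k-1$ internal nodes $v$, where $n_v$ counts the leaves below $v$.

Order these nodes by decreasing $n_v$. Deleting the first $i-1$ of them leaves $i$ subtrees, so the $i$th node has $n_v\ge k/i$. Hence $g(k)\ge\mathsf T_k(L)\ge T$.

Call a set *admissible* if, for each $j\le k$, any $j$ of its points have diameter at least $\min\{g(j),T\}$. An admissible subset of $\{1,\dots,T\}$ has fewer than $k$ points.

**Step 2 (The process).** Let $\eta=e^{-\lambda}/(8T)$. For $u\in[0,\eta]$, put
$$\mu_u(A)=u^{|A|}\,1\{A\text{ is admissible}\}.$$
Lemma A.1 with $H=T$ gives a stationary set $\Xi_u$ with this inclusion function. Let $W_t=1\{t\in\Xi_u\}$, so that $\mathrm EW_t=u$.

Take $A\subset(-\infty,0]$ and $B\subset[q,\infty)$ with $\delta(A,B)\ne0$. Then $A$ and $B$ are admissible but their union is not. So some $a\ge1$ points of $A$ and $j-a\ge1$ points of $B$ together have diameter less than $\min\{g(j),T\}$. It follows that
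$$g(a)+q+g(j-a)<g(j),$$
and hence $q<\mathsf q(j\lambda)$.

By the definition of $\mathsf q$, we get $e^{-\lambda(|A|+|B|)}\le e^{-j\lambda}<\bar\gamma(q)$. Therefore $|\delta(A,B)|\le\bar\gamma(q)(8T)^{-|A|-|B|}$. Lemma A.2 with $R=T$ shows that $(W_t)\in\mathcal S(\bar\gamma)$.

**Step 3 (Bias).** By Step 1, $\mathrm E\phi(W_1,\dots,W_T)$ is a polynomial in $u$ of degree less than $k$. By Chebyshev's theorem on monic polynomials, it differs from $u^k$ by at least $2(\eta/4)^k$ somewhere on $[0,\eta]$. This proves (a). The claim about designs follows by taking $\phi=\sum_{\mathbf t}w(\mathbf t)W_{t_1}\cdots W_{t_k}$.

**Step 4 (Splittings).** Let $R=\lfloor(T-1)/(k-1)\rfloor$ and $u=\bar\gamma(R)^{1/2}/(8R)$. Put $\mu(A)=u^{|A|}$ if all points of $A$ are more than $R$ apart, and $\mu(A)=0$ otherwise. Here $\delta(A,B)=0$ unless $q\le R$. Lemmas A.1 and A.2 therefore give a binary sequence in $\mathcal S(\bar\gamma)$.

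Let $f=\binom k2^{-1}\sum_{i<j}W_{t_i}W_{t_j}$. Its mean under independence is $u^2$. In our sequence each product has mean $u^2$ or $0$, and every tuple contains a pair within distance $R$, for which the mean is $0$. Any splitting thus has error at least $u^2/\binom k2\ge\bar\gamma(R)/(64T^2)$. ∎

## Appendix C. Proofs for Sections 4.2 and 4.3

### Proof of Theorem 4.3

Matrices carry the Frobenius norm, and we drop the index $i$ in Steps 1 and 2. We use one standard moment bound. A sum of $n$ consecutive terms of a centered, bounded, geometrically mixing sequence has fourth moment at most $Cn^2$, where $C$ depends only on the bound and the rate (Rio, 2017, Chapter 2).

The map $M\mapsto[M]$ is the projection onto a convex set containing $Q$. Hence both $\|[\widehat Q]-Q\|$ and $\|[\widehat Q]-\widehat Q\|$ are at most $\|\widehat Q-Q\|$.

**Step 1 (The nested inverse).** In this step, constants do not depend on $b$. Let $\Omega_j$ be a level-$j$ output, and put
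$$\epsilon_j=\|\mathrm E\Omega_j-Q^{-1}\|,\qquad v_j=\|\Omega_j-Q^{-1}\|_{L^2}.$$

If $m\ge1$ bounds the outputs at one level, then $(2+\bar B^2)m^2$ bounds them at the next. Thus $\|\Omega_j\|\le M^{2^j}$ for a constant $M$ and all possible data. Direct expansion gives
$$\Omega_j-Q^{-1}=-(\Omega_L-Q^{-1})\,Q\,(\Omega_R-Q^{-1})-\Omega_L(\widehat Q-Q)\Omega_R .$$

The law of $(\Omega_L,\widehat Q,\Omega_R)$ is within $4C_\kappa e^{-\kappa b_j}$ in norm of the product of its marginals. Under the product law, the last term has mean zero and moments factorize. So for some constant $K\ge1$, with $r_j=K(Me^{-\kappa b/2})^{2^j}$,
$$\epsilon_0\le v_0\le Kb^{-1/2},\qquad\epsilon_j\le K\epsilon_{j-1}^2+r_j,\qquad v_j\le Kv_{j-1}^2+K(1+v_{j-1})^2b_j^{-1/2}+r_j .$$

Choose $b$ so large that $\sqrt b\ge72K^2$ and $r_j\le\min\{e^{-2^j}/(4K),\,Kb_j^{-1/2}\}$ for all $j\ge1$. Induction then gives
$$\epsilon_j\le e^{-2^j}/(2K),\qquad v_j\le6Kb_j^{-1/2}.\tag{C.1}$$

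**Step 2 (One fold).** Write $S_f=\mathbb E_fZU$, $\widehat Q_f=\mathbb E_fZZ'$ and $D_f=\widetilde\theta_f-\theta$. Then
$$D_f=[\widehat Q_f]^{-1}\big\{S_f+(\widehat Q_f-[\widehat Q_f])\theta\big\}.$$
Also, $[\widehat Q_f]=\widehat Q_f$ unless $\|\widehat Q_f-Q\|>c_0/2$. The moment bound therefore yields
$$\|D_f\|_{L^4}\le CT^{-1/2},\qquad\|D_f-Q^{-1}S_f\|_{L^2}\le C/T.\tag{C.2}$$

The expression in braces in the definition of $\widehat\theta$ equals $\theta+Q^{-1}S_f+R_f$, where
$$R_f=(\widehat\Omega_{f+4}-Q^{-1})S_f+(I-\widehat\Omega_{f+4}\widehat Q_f)D_{f+2}.$$
If the three folds were independent, we would have
$$\mathrm ER_f=(I-\mathrm E\widehat\Omega_{f+4}\,Q)\,\mathrm ED_{f+2},\qquad\|R_f\|_{L^2}\le C(v_J+T^{-1/2})T^{-1/2}.$$

Dependence changes the first two moments by at most $CM^{2^{J+1}}e^{-\kappa T/6}$. This is at most $Ce^{-cT}$, since $2^J\asymp T/\log T$. By (C.1),
$$\|\mathrm ER_f\|\le Ce^{-cT/\log T},\qquad\|R_f\|_{L^2}\le C\sqrt{\log T}/T .$$
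The folds partition the periods and the units are independent, so the stated $L^2$ bound follows.

**Step 3 (Normality).** If $T\ge C_*\log N\log\log N$, then eventually $T/\log T\ge\frac12C_*\log N$. For $C_*\ge4/c$, the $L^2$ bound is then $o((NT)^{-1/2})$.

The variables $T^{-1/2}\sum_t\psi_{it}$ are independent over $i$. They have bounded fourth moments and variances $\sigma_i^2+O(1/T)$, so Lyapunov's theorem applies.

By (C.2) and mixing, the variables $\frac T{12}\{a_i'(D_{i1}-D_{i3})\}^2$ have means $\sigma_i^2+o(1)$, uniformly in $i$, and bounded variances. Hence $\widehat\sigma^2-\sigma^2\to0$ in probability. ∎

### Proof of Theorem 4.4

We construct treatment processes whose laws on $T$ periods are polynomials of low degree in a parameter $u$. At $u=1$, these polynomials describe a unit that is never treated. Throughout, $T$ is large.

**Step 1 (A covering cost).** Let $m=\lceil\log^2T\rceil$, $r=6m^2$ and $g(j)=rj\log_2j$. Since binary entropy is at most one,
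$$g(j)\le g(a)+g(j-a)+rj,\qquad1\le a<j.\tag{C.3}$$
Let $k$ be the least integer with $g(k)\ge2T$, and let $R=\lceil g(k)\rceil$. Then $R=O(T)$ and $rk=O(T/\log T)$.

For $1\le j\le k$, a closed real interval of length $g(j)$ costs $j$. Let $c(A)$ be the least total cost of covering $A$ by such intervals. This function is monotone, subadditive, and additive over $R$-clusters. We claim that for $A\subset(-\infty,0]$ and $B\subset[q,\infty)$,
$$c(A\cup B)=c(A)+c(B)\quad\text{if }q\ge2r\,c(A\cup B).\tag{C.4}$$

To see this, consider an interval of cost $j$ in an optimal cover that meets both sets. Its parts in $(-\infty,0]$ and $[q,\infty)$ have lengths $x,y$ with $x+y\le g(j)-2rj$. Let $a\ge1$ be least with $g(a)\ge x$. By (C.3) and $g(1)=0$, we have $a<j$ and $x\ge g(a)-rj$. Thus
$$y\le g(j)-rj-g(a)\le g(j-a).$$
The two parts can therefore be covered separately at total cost $j$, which proves (C.4).

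**Step 2 (The treatment process).** Put $u_0=e^{-\kappa}/(8R^2)$ and $h=\lceil3\kappa r/\log(1/u_0)\rceil$. For $u\in[0,u_0]$, define
$$\mu_u(A)=u^{|A|+h\,c(A)}\,1\{\text{every $R$-cluster of $A$ has at most $R$ points}\}.$$

Let $S$ be the cluster of $t$ in $A\cup t$. Adding $t$ to $A$ multiplies $\mu_u$ by $0$ if $|S|>R$, and by $u^{1+h(c(S)-c(S\setminus t))}\le u$ otherwise. This factor is determined by the points within distance $R^2$ of $t$. Lemma A.1 with $H=R^2$ gives a stationary set $\Xi_u$.

Let $\Xi^*$ be an independent net from Lemma A.3, with inclusion function $\mu^*$. The set $\Xi=\Xi^*\cap\Xi_u$ has inclusion function $\mu^*\mu_u$. Put $P_t=0$ if $\Xi$ meets $(t-r,t]$, and otherwise let $P_t$ be an independent fair bit. We have
$$\mathrm P\big(\Xi\text{ meets }(t-r,t]\big)\le ru_0^{1+h}\le e^{-3\kappa r}/8,\tag{C.5}$$
so $\frac14\le\mathrm EP_t\le\frac12$.

**Step 3 (Mixing).** Consider $\delta(A,B)$ for $\mu^*\mu_u$, and write $n=|A\cup B|$ and $c=c(A\cup B)\ge1$. This quantity vanishes unless one of the following holds:

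- $\mu^*$ fails to factorize, which requires $q<r$;
- the cost fails to add, which requires $q<2rc$ by (C.4);
- a cluster with more than $R$ points crosses the gap, which requires $q\le R<n$.

In each case $q+r\le3rc+n$. By subadditivity, both terms of $\delta(A,B)$ lie in $[0,u^{n+hc}]$. Hence
$$|\delta(A,B)|\le(8R)^{-n}e^{-\kappa(n+3rc)}\le(8R)^{-n}e^{-\kappa(q+r)} .$$
By Lemma A.2, $\Xi$ mixes at rate $\frac12e^{-\kappa(q+r)}$.

Apart from independent bits, $(P_t)_{t\le0}$ depends on $\Xi\cap(-\infty,0]$, and $(P_t)_{t\ge q}$ depends on $\Xi\cap(q-r,\infty)$. For $q\ge r$, their mixing coefficient is therefore at most $e^{-\kappa q}$.

For $q<r$, recompute $(P_t)_{t\ge q}$ from $\Xi\cap[1,\infty)$ alone. This changes it with probability at most the bound in (C.5), and changes $\gamma$ by at most twice that. The coefficient is then at most $\frac12e^{-\kappa r}+\frac14e^{-3\kappa r}\le e^{-\kappa q}$.

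**Step 4 (Extrapolation).** Let $\Pi_u$ be the law of $(P_1,\dots,P_T)$. It is linear in the numbers $\mu^*(A)\mu_u(A)$ with $A\subset(1-r,T]$. This window has fewer than $2T\le R$ dates. So for these sets the cluster restriction is inactive and $c(A)\le k$. Moreover, $\mu^*(A)=0$ unless $|A|\le2T/m+1$.

Thus $\Pi_u$ is a polynomial in $u$ of degree at most
$$D=\lfloor2T/m\rfloor+1+hk=O(T/\log^2T).$$
Its value at $u=1$ corresponds to $\Xi=\Xi^*$. By Lemma A.3, this value is the point mass $\delta_{\mathbf 0}$ at the all-zero path.

Lagrange interpolation at the nodes $v_l=u_0l/D$, $l=0,\dots,D$, gives weights $\omega_l$ with
$$\sum_l\omega_l\Pi_{v_l}=\delta_{\mathbf 0},\qquad\sum_l\omega_l=1,\tag{C.6}$$
and
$$\Lambda:=\sum_l|\omega_l|\le\sum_l\frac{(D/u_0)^D}{l!\,(D-l)!}\le\Big(\frac{2e}{u_0}\Big)^D=e^{O(T/\log T)} .$$
Choose $C$ so that $1/\Lambda\ge2\Delta_T$.

**Step 5 (Two priors).** Independently for each unit, draw a type $l$ with probability $|\omega_l|/\Lambda$, and use the treatment process with $u=v_l$. Set $\beta_i=\operatorname{sign}\omega_l$ under the first prior and $\beta_i=-\operatorname{sign}\omega_l$ under the second. Both priors are supported on $\mathcal P_0$.

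By (C.6), the joint probabilities of treatment path and slope agree under the two priors at every nonzero path. The zero path has the same total probability under both, and on it the outcomes do not depend on the slope. The data therefore have the same law under both priors.

On the other hand, $\tau$ has mean $\pm1/\Lambda$ and variance at most $1/N$. By Chebyshev's inequality, $\tau\ge\Delta_T$ with probability at least $\frac34$ under the first prior. Likewise, $\tau\le-\Delta_T$ with probability at least $\frac34$ under the second.

One of the events $\{\check\tau\le0\}$ and $\{\check\tau\ge0\}$ has probability at least $\frac12$. Under the prior of the opposite sign, $|\check\tau-\tau|\ge\Delta_T$ with probability at least $\frac14$. ∎

### Proof of Remark 4.2

Use the set $\Xi_u$ from the proof of Theorem 4.2(a), with $\bar\gamma(q)=e^{-\kappa q}$, $k=\lceil T/\log^2T\rceil$ and $L=\kappa T/\mathsf H_k$. Put $(P_t,Y_t)=(1,1)$ on $\Xi_u$. Elsewhere, let $P_t$ be an independent fair bit and $Y_t=0$.

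The overlap claim follows from Lemma A.1, since $2\eta\le\frac14$. The regression of $Y_t$ on $(1,P_t)$ is saturated, and its slope is $\beta(u)=2u/(1+u)$.

Let $u=\eta l/k$, where $l$ is Binomial$(k,\frac12)$ conditioned to be even under one prior and odd under the other. The law of the data is a polynomial in $u$ of degree less than $k$, so the two mixtures coincide.

The mean slopes differ by $2^{1-k}$ times a $k$th finite difference of $\beta$. Since $|\beta^{(k)}|\ge k!\,2^{-k}$ on $[0,1]$, the gap between them is at least
$$(\eta/4e)^k=e^{-L}(32eT)^{-k}\ge e^{-O(T/\log T)}.$$
The argument of Step 5, centered at the midpoint of the two means, completes the proof. ∎
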